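\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\PPM}{PPM}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{On the Worst Case of Markov Order Estimators \\ Based on PPM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine how large two estimates of the Markov order can be: the
  Krichevsky-Trofimov order, which minimizes the length of the
  add-$\alpha$ Prediction by Partial Matching (PPM) code, and
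  D\k{e}bowski's universal Markov order for the same code. Fix an
  alphabet of $D\ge 2$ symbols and $\alpha>0$, and put
  $\beta=\alpha(D-1)$. Firstly, the maximum of the universal Markov
  order over strings of length $n$ is asymptotic to $\sqrt{n/\beta}$,
  whereas the maximum of the Krichevsky-Trofimov order is asymptotic to
  $\sqrt{2\delta n/\beta}$, where $\delta=0.5963\ldots$ is the
  Euler-Gompertz constant. Secondly, a Baire generic stationary measure,
  which is ergodic and has zero entropy rate, attains both maxima
  asymptotically along subsequences, almost surely. Thirdly, for ergodic
  measures with entropy rate $0<h<\log D$, the Krichevsky-Trofimov order
  obeys the asymptotic almost sure bound $h^{-1}\log n$ known for the
  universal Markov order. For each such $h$, the constant $h^{-1}$ is
  optimal for both estimators.
\end{abstract}

\section{Introduction}
\label{secIntro}

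We consider strings $x_j^k=(x_j,\ldots,x_k)$ over the alphabet
$\X=\{0,1,\ldots,D-1\}$ with $D\ge 2$. Logarithms are binary. By
$N(w|x_1^n)$ we denote the number of occurrences, possibly overlapping,
of a string $w$ in $x_1^n$, the empty string occurring $n+1$ times. For a
stationary measure $P$, we write $X_i$ for the coordinate variables and
$h^P$ for the entropy rate. We fix a parameter $\alpha>0$ and put
$\beta:=\alpha(D-1)$. The Prediction by Partial Matching (PPM) measure of
order $k<n$ is
\begin{align}
  \PPM_k(x_1^n):=D^{-k-1}\prod_{i=k+2}^n
  \frac{N(x_{i-k}^i|x_1^{i-1})+\alpha}
  {N(x_{i-k}^{i-1}|x_1^{i-2})+\alpha D},
\end{align}
and $\PPM_k(x_1^n):=D^{-n}$ for $k\ge n$. The choice $\alpha=1$ gives the
measures used by D\k{e}bowski \cite{Debowski18,Debowski20}, who followed
\cite{Ryabko84,ClearyWitten84}. The choice $\alpha=1/2$ gives those of
Krichevsky and Trofimov \cite{KT81}.

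Two estimators of the Markov order are built from these measures in
\cite{Debowski20}. The Krichevsky-Trofimov order $\KK(x_1^n)$ is the
least $k\ge 0$ that maximizes $\PPM_k(x_1^n)$. The universal Markov
order, which modifies the constructions of \cite{MGZ89,RyabkoAstola06},
is
\begin{align}
  \MM(x_1^n)&:=\min\{k\ge 0:(n-k)h_k(x_1^n)\le\HH(x_1^n)\},
  \\
  \HH(x_1^n)&:=-\log\left[\frac{36}{\pi^4(n+1)^2}
  \sum_{k=0}^\infty\frac{\PPM_k(x_1^n)}{(k+1)^2}\right],
\end{align}
where $h_k(x_1^n)$ is the empirical conditional entropy, recalled in
Section \ref{secParts}. According to \cite[Theorem 8]{Debowski20}, every
stationary ergodic measure satisfies
\begin{align}
  \label{SourceBound}
  \limsup_{n\to\infty}\frac{\MM(X_1^n)}{\log n}\le\frac{1}{h^P}
  \text{ almost surely}.
\end{align}
This bound is presented there as an advantage of $\MM$ over $\KK$, whose
worst-case behavior is described as unknown. Bound (\ref{SourceBound}) is
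void for $h^P=0$, and it comes without a matching example for $h^P>0$.
Our aim is to settle these three points.

Let us recall the earlier results on $\KK$. For individual strings, it is
at most the maximal repetition length plus one, compare
\cite{Debowski18}, but that length can be linear in $n$. The
probabilistic results concern $\alpha=1/2$. Csisz\'ar and Shields
\cite{CsiszarShields00} showed that $\KK$ diverges for the uniform
measure, and Csisz\'ar \cite{Csiszar02} restored consistency by admitting
only orders $o(\log n)$. The closest work is that of Talata
\cite{Talata13}. He proved that $\KK(X_1^n)=O(\log n)$ almost surely for
weakly non-null processes satisfying a summability condition, and he gave
a lower bound of order $\log n$ for certain processes with exponentially
decaying continuity rates. The scale $\sqrt n$ is familiar from a
different problem, the coding of renewal processes
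\cite{CsiszarShields96,Garivier06}, where long blocks of zeros play a
role similar to the one that periodic stretches play below.

Our main result is that, for fixed $D$ and $\alpha$ and for $n\to\infty$,
\begin{align}
  \label{Main}
  \max_{x_1^n\in\X^n}\MM(x_1^n)\sim\sqrt{\frac{n}{\beta}},
  \qquad
  \max_{x_1^n\in\X^n}\KK(x_1^n)\sim\sqrt{\frac{2\delta n}{\beta}},
\end{align}
where
\begin{align}
  \delta:=\int_0^\infty\frac{e^{-u}}{1+u}\,du=0.596347\ldots
\end{align}
is the Euler-Gompertz constant \cite{Lagarias13}. Thus the ratio of the
two worst cases tends to $\sqrt{2\delta}=1.092\ldots$, whatever $D$ and
$\alpha$ are. The paper is organized as follows:
\begin{itemize}
\item In Section \ref{secParts}, we split the PPM code length into the
  cost of learning the contexts and the cost of their branching.
\item In Section \ref{secVariational}, we solve the variational problem
  that produces $\delta$.
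\item Section \ref{secUpper} proves the upper bounds in (\ref{Main}). We
  show that only long periodic stretches of a string can pay for an order
  as large as $\sqrt n$, and that each new length of such stretches has a
  price.
\item Section \ref{secStrings} constructs strings that match these bounds.
\item Section \ref{secErgodic} shows that a Baire generic stationary
  measure attains both constants in (\ref{Main}) as almost sure upper
  limits. For ergodic measures with $0<h^P<\log D$, it extends
  (\ref{SourceBound}) to $\KK$, and it shows that equality can hold for
  both estimators at each such entropy rate.
\end{itemize}

We borrow several standard ideas. The link between branching substrings
and the growth of the vocabulary comes from the theory of special factors
\cite{DeLuca99}. Our runs are a variant of the maximal repetitions of
\cite{KolpakovKucherov99}. The category method for stationary measures
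goes back to \cite{Parthasarathy61}.

\section{Two parts of the code length}
\label{secParts}

In this section, we fix a string $x_1^n$ with $n\ge 2$ and suppress it in
the notation. Here and later, constants in $O(\cdot)$ and $\Omega(\cdot)$
may depend on $D$, $\alpha$, and parameters declared to be fixed.

For $0\le k<n$, a context $w\in\X^k$, and a symbol $a$, we put
\begin{align}
  N_w:=N(w|x_1^{n-1}),\quad N_{w,a}:=N(wa|x_1^n),\quad
  m_w:=N_w-\max_a N_{w,a}.
\end{align}
We have $N_w=\sum_a N_{w,a}$, and $m_w>0$ holds exactly when $w$ is
followed by at least two different symbols. Let
$V_k:=\{w\in\X^k:N_w>0\}$. Writing
$\alpha^{(N)}:=\alpha(\alpha+1)\cdots(\alpha+N-1)$, we define
\begin{gather}
  f(N):=\sum_{i=0}^{N-1}\log\frac{i+\alpha D}{i+\alpha},
  \\
  B(w):=\log\frac{\alpha^{(N_w)}}{\prod_a\alpha^{(N_{w,a})}},
  \qquad
  E(w):=\sum_a N_{w,a}\log\frac{N_w}{N_{w,a}},
\end{gather}
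where terms $0\log(\cdot/0)$ are zero. The increments of $f$ are positive
and strictly decreasing, so $f$ is subadditive. Moreover, $f(1)=\log D$
and
\begin{align}
  \label{fAsym}
  f(N)=\beta\log N+O(1)\quad\text{for }N\ge 1.
\end{align}

The symbols that follow context $w$ receive the joint PPM probability
$\prod_a\alpha^{(N_{w,a})}/(\alpha D)^{(N_w)}$. Hence the code length
$\ell_k:=-\log\PPM_k(x_1^n)$ equals $A_k+B_k$, where
\begin{align}
  A_k:=k\log D+\sum_{w\in V_k}f(N_w),\qquad B_k:=\sum_{w\in V_k}B(w).
\end{align}
We call $A_k$ the learning cost and $B_k$ the branching cost. The
empirical conditional entropy is defined by
$(n-k)h_k(x_1^n)=E_k:=\sum_{w\in V_k}E(w)$.

Quantity $2^{-E_k}$ is the maximal probability of $x_{k+1}^n$ given
$x_1^k$ over Markov measures of order $k$. Therefore $E_k$ is
nonincreasing in $k$. Since $\PPM_k$ is a Dirichlet mixture of such
measures, we also have $E_k\le\ell_k$. As $\KK\le n-1$, it follows that
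\begin{align}
  \label{HK}
  E_\KK\le\ell_\KK\le\HH\le\ell_\KK+O(\log n).
\end{align}
In particular $\MM\le\KK$, as observed in \cite[Theorem 10]{Debowski20}.

We begin with estimates for a single context. Put
$c:=e\max\{\alpha,1/\alpha\}$.
\begin{theorem}
  \label{theoContext}
  For $w\in V_k$, we have
  \begin{gather}
    \label{BE}
    0\le B(w)\le(1+\log c)E(w),\qquad B(w)\le E(w)+O(\log n),
    \\
    \label{BUpper}
    \max\{B(w),E(w)\}\le m_w\log\frac{cDN_w}{m_w}.
  \end{gather}
  Moreover, if $N_{w,0}\ge 1$ and $r$ is an integer with
  $0\le r\le N_{w,1}$ then
  \begin{align}
    \label{BLower}
    \min\{B(w),E(w)\}\ge r\log\frac{N_{w,0}}{r+\alpha+1}.
  \end{align}
\end{theorem}
\begin{proof}
  Raising a count $N_{w,a}$ by one adds
  $\log[(N_w+\alpha)/(N_{w,a}+\alpha)]\ge 0$ to $B(w)$. So $B(w)\ge 0$.
  Inserting first all zeros, then $r$ ones, and then the other symbols
  gives $B(w)\ge r\log[N_{w,0}/(r+\alpha)]$. For $\alpha=1$, quantity
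  $B(w)$ is the logarithm of a multinomial coefficient, which is at most
  $E(w)$. This yields (\ref{BLower}). It also yields the last inequality
  in (\ref{BE}), since $\log\alpha^{(N)}=\log N!+O(\log n)$ for $N\le n$.

  Let $b$ maximize $N_{w,b}$. Ratio $\alpha^{(N_w)}/\alpha^{(N_{w,b})}$
  is a product of $m_w$ factors, each at most $\max\{1,\alpha\}N_w$,
  whereas $\alpha^{(N)}\ge(\min\{1,\alpha\}N/e)^N$. Hence
  \begin{align}
    B(w)\le\sum_{a\ne b}N_{w,a}\log\frac{cN_w}{N_{w,a}}.
  \end{align}
  The same sum bounds $E(w)$ because
  $N_{w,b}\log(N_w/N_{w,b})\le m_w\log e$. It is at most
  $(1+\log c)E(w)$ because $N_{w,a}\le N_w/2$ for $a\ne b$. By concavity
  of the logarithm, it is also at most the right side of (\ref{BUpper}).
\end{proof}

By (\ref{fAsym}) and (\ref{BE}), we recover the usual redundancy bound
\begin{align}
  \label{Redundancy}
  \ell_k\le E_k+k\log D+O(\#V_k\log n).
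\end{align}
As in the case $\alpha=1$, this bound makes $\HH$ a universal code
length, so (\ref{SourceBound}) applies for every $\alpha$.

The learning cost is best described by partitions. We call the numbers
$i\in\{0,\ldots,n-1\}$ cuts, and we think of cut $i$ as lying just before
$x_{i+1}$.
\begin{definition}
  For $l,r\ge 0$ with $l+r<n$, partition $\cP_{l,r}$ groups the cuts $i$
  with $l\le i\le n-1-r$ according to the string $x_{i-l+1}^{i+r}$. Each
  of the other $l+r$ cuts forms a class by itself.
\end{definition}
Increasing $l$ or $r$ refines the partition, and we have
\begin{align}
  \label{APartition}
  A_{l+r}=\sum_{C\in\cP_{l,r}}f(\#C).
\end{align}
By subadditivity, splitting a class cannot decrease such a sum. The next
statement makes this quantitative. Put
$S_k:=\sum_{w\in V_k}\log(1+m_w)$.
\begin{theorem}
  \label{theoIncrement}
  There is $\gamma>0$, depending only on $D$ and $\alpha$, such that
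  $A_{k+1}-A_k\ge\gamma S_k$ for $0\le k\le n-2$.
\end{theorem}
\begin{proof}
  Split the class of $w$ in $\cP_{0,k}$ according to $x_{i+k+1}$. The
  parts have sizes $N_{w,a}$, and $\cP_{0,k+1}$ refines the result. Let
  $u\ge v$ be the two largest counts $N_{w,a}$. By subadditivity and
  concavity,
  \begin{align}
    \sum_a f(N_{w,a})-f(N_w)\ge f(u)+f(v)-f(u+v)\ge 2f(v)-f(2v).
  \end{align}
  For $v\ge 1$, the right side is positive and equals $\beta\log v+O(1)$.
  So it is at least $\gamma\log(1+Dv)$ for a suitable $\gamma>0$ and all
  $v\ge 0$. Finally, $m_w\le Dv$.
\end{proof}

The last preliminary is a two-sided version of
\cite[Theorem 7]{Debowski20}. Let $\hat H_k$ be the Shannon entropy of
the distribution $N_w/(n-k)$ on $V_k$, and put
\begin{align}
  \label{Jdef}
  J_k:=n\log n-\sum_{w\in V_k}N_w\log N_w=(n-k)\hat H_k+O(k\log n).
\end{align}
\begin{theorem}
  \label{theoBlock}
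  For $0\le j<k<n$, we have
  \begin{align}
    kE_k\le J_k\le n\log n,\qquad
    E_j\ge\frac{J_k-J_j}{k-j}-\log(en).
  \end{align}
\end{theorem}
\begin{proof}
  Let $i\le n-2$. For $w\in\X^i$ we have $N_{w,a}=N_{wa}$, except for one
  pair $(w,a)$, where $N_{w,a}=N_{wa}+1$. Hence
  $E_i\le J_{i+1}-J_i\le E_i+\log(en)$. We sum these inequalities, using
  $J_0=0$ and the monotonicity of $E_i$.
\end{proof}

\section{A variational problem}
\label{secVariational}

The extremal strings for $\KK$ will be made of periodic stretches of
several lengths $z_1L,\ldots,z_sL$, where $L$ is the order to be reached.
Let us call a finite sequence $1=z_1>z_2>\ldots>z_s>z_{s+1}=0$ a profile.
The length of the string will be about $\beta Q(z)L^2$, where
\begin{align}
  Q(z):=\sum_{i=1}^s iz_i(z_i-z_{i+1}).
\end{align}
The minima of $Q$ for $s=1,2,3$ are $1$, $7/8$, and $17/20$. They
correspond to the convergents of the classical continued fraction
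$1/\delta=2-1^2/(4-2^2/(6-\cdots))$. We compute their limit directly.
\begin{theorem}
  \label{theoGompertz}
  The infimum of $Q(z)$ over all profiles equals $1/(2\delta)$.
\end{theorem}
\begin{proof}
  Extend profiles by zeros and consider the inner product
  \begin{align}
    \langle y,z\rangle:=\sum_{i=1}^\infty
    \left[i(y_i-y_{i+1})(z_i-z_{i+1})+y_iz_i\right].
  \end{align}
  Since $2z_i(z_i-z_{i+1})=(z_i-z_{i+1})^2+z_i^2-z_{i+1}^2$, we have
  $2Q(z)=\langle z,z\rangle$. Put
  \begin{align}
    I_i:=\int_0^\infty\frac{u^ie^{-u}}{(1+u)^i}\,du,\qquad
    y_i:=I_{i-1}-I_i=\int_0^\infty\frac{u^{i-1}e^{-u}}{(1+u)^i}\,du.
  \end{align}
  Both sequences decrease strictly to zero, with $I_0=1$ and
  $y_1=\delta$. Integration by parts gives $i(y_i-y_{i+1})=I_i$. Thus for
  any bounded sequence $z$,
  \begin{align}
    \langle y,z\rangle=\sum_{i=1}^\infty(I_{i-1}z_i-I_iz_{i+1})=z_1.
  \end{align}
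  In particular $\langle y,y\rangle=\delta$, and the Cauchy-Schwarz
  inequality gives $\langle z,z\rangle\ge 1/\delta$ for each profile.
  Conversely, the profile $z_i=(y_i-y_{s+1})/(\delta-y_{s+1})$, where
  $i\le s+1$, satisfies
  $\langle z,z\rangle\le\delta/(\delta-y_{s+1})^2$. This bound tends to
  $1/\delta$ as $s\to\infty$.
\end{proof}

An arbitrary string need not have finitely many lengths of periodic
stretches, and stretches of different lengths may share their contexts.
So for the upper bound we need a relaxed problem, which turns out to have
the same value. For a finite set $Z\subset(0,1)$ and $t\in[0,1]$, let
\begin{align}
  G_Z(t):=1-t+\sum_{z\in Z}\min\{(z-t)^+,1-z\},
\end{align}
where $u^+:=\max\{u,0\}$. For a nonincreasing function $\rho$ on $(0,1)$,
let $Z(\rho)$ be the set of points of $(0,1)$ that have no neighborhood
on which $\rho$ is constant.
\begin{theorem}
  \label{theoRelaxed}
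  Let $\rho:(0,1)\to[0,\infty)$ be nonincreasing and satisfy
  $\rho\ge G_Z$ for every finite $Z\subset Z(\rho)$, including the empty
  set. Then $\int_0^1\rho(t)\,dt\ge 1/(2\delta)$.
\end{theorem}
\begin{proof}
  Identify a finite set $Z=\{z_2>\ldots>z_s\}$ with its profile, and
  consider the upper Riemann sum
  \begin{align}
    T(Z):=\sum_{i=1}^s(z_i-z_{i+1})G_Z(z_{i+1}).
  \end{align}
  We first show that $T(Z)\ge 1/(2\delta)$. If $Z\subset(0,1/2]$ then
  $G_Z(t)=\sum_{i=1}^s(z_i-t)^+$, so
  $G_Z(z_{i+1})-G_Z(z_i)=i(z_i-z_{i+1})$. Summation by parts gives
  $T(Z)=Q(z)$, and Theorem \ref{theoGompertz} applies.

  If $z_2>1/2$, put $Z':=Z\setminus\{z_2\}$, $p:=1-z_2$, and
  $q:=z_2-z_3$. We have $G_{Z'}(t)=1-t$ on $[z_3,1]$, so inserting the
  node $z_2$ lowers the upper sum of $G_{Z'}$ by $pq$. Adding the upper
  sum of $G_Z-G_{Z'}$, we get
  \begin{align}
    T(Z)-T(Z')\ge-pq+q\min\{q,p\}+\int_q^{z_2}\min\{u,p\}\,du.
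  \end{align}
  For $q\ge p$, this is nonnegative. For $q<p$, since $p<z_2$, it is at
  least $-pq+q^2+(p^2-q^2)/2=(p-q)^2/2$. So we may delete the points
  above $1/2$ one by one without increasing $T$.

  Now we may assume that $\rho$ is integrable, so that
  $\eps\rho(\eps/2)\to 0$ as $\eps\to 0$. There are arbitrarily small
  $\eps\in(0,1/2)$ such that either $\eps\in Z(\rho)$ or
  $Z(\rho)\cap(0,\eps]=\emptyset$. For such $\eps$, let
  $Z:=Z(\rho)\cap[\eps,1-\eps]$. This set is finite because each of its
  points adds at least $\eps/2$ to the assumed lower bound for
  $\rho(\eps/2)$. If $t\in(z_{i+1},z_i)\cap(\eps,1-\eps)$ then $\rho$ is
  constant on $(z_{i+1},t]$, so $\rho(t)\ge G_Z(z_{i+1})$ by continuity
  of $G_Z$. The step function whose integral is $T(Z)$ is at most $1$ on
  $(1-\eps,1)$. On $(0,\eps)$, it equals
  $G_Z(0)\le 2G_Z(\eps/2)\le 2\rho(\eps/2)$. Hence
  $\int_0^1\rho\ge T(Z)-\eps-2\eps\rho(\eps/2)$, and we let $\eps\to 0$.
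\end{proof}

\section{Two upper bounds}
\label{secUpper}

In this section, we fix $\kappa>0$ and suppose that for each $n$ in an
infinite set we are given a string $x_1^n$ such that
\begin{align}
  \label{Assumption}
  \KK(x_1^n)\ge L:=2\lfloor\kappa\sqrt n/2\rfloor.
\end{align}
The strings need not extend one another. Limits are taken along this set
of $n$. Our goal is to bound $\kappa$. For $j<L$ we have
$\ell_j>\ell_\KK\ge A_\KK\ge A_L$, that is,
\begin{align}
  \label{Pay}
  0\le A_L-A_j<B_j\quad\text{for }0\le j<L.
\end{align}
This inequality already controls the amount of branching.
\begin{theorem}
  \label{theoLevels}
  Assume (\ref{Assumption}) and fix $0<t<t'<1$. Then:
  \begin{enumerate}
  \item[(i)] $S_j=O(\log n)$ for some integer $j\in[tL,t'L]$.
  \item[(ii)] $B_j=\Omega(L\log L)$ uniformly in $j\le t'L$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $k=\lceil tL\rceil$. By Theorem \ref{theoIncrement}, (\ref{Pay}),
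  (\ref{BE}), and Theorem \ref{theoBlock},
  \begin{align}
    \gamma\sum_{j=k}^{L-1}S_j\le A_L-A_k<B_k=O(E_k)=O(L\log n).
  \end{align}
  Averaging gives (i).

  For each $j<L$, we have $B_j>0$ by (\ref{Pay}), so $S_j\ge 1$ by
  (\ref{BUpper}). Theorem \ref{theoIncrement} and (\ref{Pay}) then give
  $B_j>\gamma(L-j)$. Hence for $j\le L-\sqrt L$, inequality
  (\ref{BUpper}) yields $\sum_{w\in V_j}m_w\ge\gamma\sqrt L/\log(cDn)$.
  For these $j$, we obtain $S_j\ge\log(1+\sum_w m_w)=\Omega(\log L)$.
  Applying Theorem \ref{theoIncrement} and (\ref{Pay}) once more gives
  (ii).
\end{proof}

To locate the branching, we use periods. A string $w_1^j$ has period
$p\ge 1$ if $w_i=w_{i+p}$ for $1\le i\le j-p$. By the theorem of Fine and
Wilf \cite{FineWilf65}, a string of length at least $p+q$ with periods
$p$ and $q$ has period $\gcd(p,q)$. Put $p_*:=\sqrt n/\log^2 n$.
\begin{definition}
  A run is an interval of at least $2p_*$ positions in $\{1,\ldots,n-1\}$
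  on which the string has a period at most $p_*$, and which is maximal
  under inclusion among such intervals.
\end{definition}
Suppose that two intervals with periods $p,q\le p_*$ share at least
$2p_*$ positions. Then their intersection has period $\gcd(p,q)$, hence
so does each of them, and so does their union. This has two consequences.
First, distinct runs share fewer than $2p_*$ positions. Second, an
interval of length at least $2p_*$ with least period $p\le p_*$ lies in
exactly one run, which is its maximal extension with period $p$ inside
$\{1,\ldots,n-1\}$.

Let $\rho_n(t)$ be the number of runs of length at least $tL$, divided by
$L$. The runs become disjoint when we delete the first
$\lceil 2p_*\rceil$ positions of each. As $p_*=o(L)$, for fixed $\eps>0$
and large $n$ we have
\begin{align}
  \int_\eps^\infty\rho_n(t)\,dt
  =\frac{1}{L^2}\sum_{\text{runs }R}(\#R-\eps L)^+\le\frac{n}{L^2}.
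\end{align}
So the nonincreasing functions $\rho_n$ are bounded at each $t>0$. By the
Helly selection theorem, we can pass to a subsequence along which they
converge pointwise on $(0,1)$ to a nonincreasing function $\rho$. We keep
this subsequence from now on. By the Fatou lemma,
\begin{align}
  \label{Budget}
  \int_0^1\rho(t)\,dt\le\kappa^{-2}.
\end{align}

The next statement says that, at suitable orders, each long run
contributes at most about $\log L$ bits to the branching cost and
everything else is negligible.
\begin{theorem}
  \label{theoGain}
  Assume (\ref{Assumption}) and fix $0<t<t'<1$. Then for some integer
  $j\in[tL,t'L]$, we have
  \begin{align}
    \label{Gain}
    \max\{B_j,E_j\}\le(\rho(t)+o(1))L\log L.
  \end{align}
  Moreover, $\rho(t)>0$.
\end{theorem}
\begin{proof}
  Take $j$ from Theorem \ref{theoLevels}(i). We will sum the right side
  of (\ref{BUpper}) over $w\in V_j$. Since $S_j=O(\log n)$, there are
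  $O(\log n)$ contexts with $m_w>0$, and only $O(1)$ of them have
  $m_w>\sqrt L$. Those with $m_w\le\sqrt L$ contribute
  $O(\sqrt L\log^2 n)$ in total.

  Let $w=w_1^j$ be one of the remaining $O(1)$ contexts, let $p$ be its
  least period, and let $b:=w_{j+1-p}$ be the symbol that continues this
  period. Occurrences of $w$ start at least $p$ apart, so $N_w\le n/p$.
  For $a\ne b$, the least period $q$ of $wa$ exceeds $j/2$. Indeed,
  otherwise $p\le q\le j/2$, so $p$ divides $q$ by the Fine-Wilf theorem,
  and $a=w_{j+1-q}=b$. Hence $N_{w,a}\le 2n/j$ for $a\ne b$, and
  $m_w\le N_w-N_{w,b}=O(L)$. Using $m\log(L/m)\le L$, we get
  \begin{align}
    m_w\log\frac{cDN_w}{m_w}\le L+m_w\log\frac{cDn}{pL}.
  \end{align}
  If $p>p_*$, this is at most $O(L\log\log n)$. If $p\le p_*$, it is at
  most $m_w\log L+O(L)$. In the latter case, each occurrence of $w$
  followed by a symbol other than $b$ ends a run of length at least $j$.
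  Different occurrences, of the same or different contexts, end different
  runs. So the sum of $m_w$ over these contexts is at most $L\rho_n(t)$.
  This proves (\ref{Gain}), and Theorem \ref{theoLevels}(ii) then gives
  $\rho(t)>0$.
\end{proof}

Now we show that each point of decrease of $\rho$ raises the learning
cost. Here it is essential that (\ref{APartition}) lets us extend the
contexts in both directions at once.
\begin{theorem}
  \label{theoPrice}
  Assume (\ref{Assumption}) and fix $t\in(0,1)$ and a finite set
  $Z\subset Z(\rho)$. Then uniformly in $j\le tL$, we have
  \begin{align}
    A_L-A_j\ge(\beta G_Z(t)-o(1))L\log L.
  \end{align}
\end{theorem}
\begin{proof}
  Put $l:=L/2$ and $r:=\lceil tL/2\rceil$. Since $A_j\le A_{2r}$, it
  suffices to compare $\cP_{r,r}$ with its refinement $\cP_{l,l}$. Let
  $U$ be the set of cuts $i\in[r,n-1-r]$ for which $x_{i-r+1}^{i+r}$ has
  a period at most $p_*$. It is a union of classes of $\cP_{r,r}$.

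  We first count these classes. By Theorem \ref{theoLevels}(i), choose
  $k\in[tL/3,tL/2]$ with $S_k=O(\log n)$. Consider a run of length at
  least $2r$ that does not end at position $n-1$, which excludes at most
  one run. Its last $k$ symbols form a context $w$ followed by a symbol
  that breaks the period. One period earlier, $w$ is followed by the
  symbol that continues it. So $m_w>0$, and there are $O(\log n)$
  possibilities for $w$. As $k\ge 2p_*$, context $w$ determines the
  two-sided periodic extension of the run, which has at most $p_*$
  substrings of length $2r$. Thus $U$ consists of $O(p_*\log n)$ classes
  of $\cP_{r,r}$, and they contribute $O(p_*\log^2 n)=O(L)$ to $A_{2r}$.

  For $i\in U$, let $\{i-u+1,\ldots,i+v\}$ be the run that contains
  $\{i-r+1,\ldots,i+r\}$. Give cut $i$ the label
  $(\min\{u,l\},\min\{v,l\})$. The label is constant on each class of
  $\cP_{l,l}$ contained in $U$. Indeed, string $x_{i-l+1}^{i+l}$ shows
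  the least period of its central $2r$ symbols and how far this period
  extends on either side within that string. Hence if $U_1,\ldots,U_q$
  are the sets of cuts that correspond to $q$ disjoint sets of labels,
  then (\ref{APartition}) and subadditivity give
  \begin{align}
    \label{Labels}
    A_L-A_{2r}\ge\sum_{\nu=1}^q f(\#U_\nu)-O(L).
  \end{align}
  Note that a run of length $\lambda$ supplies a cut with $u=d$ and
  $v=\lambda-d$ whenever $r\le d\le\lambda-r$, and different runs supply
  different cuts.

  Fix a small $\eps>0$ such that the intervals $[z-\eps,z+\eps]$ for
  $z\in Z$ are disjoint and lie in $(0,1)$. We use two kinds of sets of
  labels.
  \begin{itemize}
  \item For each integer $d$ with $r\le d<l-\eps L$, take the singletons
    $\{(d,l)\}$ and $\{(l,d)\}$. There are at least $(1-t-2\eps)L-O(1)$
    such sets. Every run of length at least $(1-\eps)L$ supplies a cut
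    for each of them. There are $\Omega(L)$ such runs since
    $\rho(1-\eps)>0$ by Theorem \ref{theoGain}.
  \item For each $z\in Z$ and each integer $d$ with
    \begin{align}
      \label{dRange}
      \max\{r,(z+\eps)L-l\}\le d<\min\{l,(z-\eps)L-r\},
    \end{align}
    take the set of labels $(d,v)$ with $v<l$ and
    $(z-\eps)L\le d+v<(z+\eps)L$. Every run with length in
    $[(z-\eps)L,(z+\eps)L)$ supplies a cut for it. There are $\Omega(L)$
    such runs since $\rho(z-\eps)>\rho(z+\eps)$. Because $(1-t)/2$ is the
    mean of $z-t$ and $1-z$, the number of integers in (\ref{dRange}) is
    at least $(\min\{(z-t)^+,1-z\}-2\eps)L-O(1)$.
  \end{itemize}
  All these sets of labels are disjoint. By (\ref{fAsym}), each of them
  contributes at least $\beta\log L-O(1)$ to (\ref{Labels}). We let
  $n\to\infty$ and then $\eps\to 0$.
\end{proof}

Combining the last two theorems gives both upper bounds.
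\begin{theorem}
  \label{theoUpper}
  We have
  \begin{align}
    \limsup_{n\to\infty}\max_{x_1^n}\frac{\KK(x_1^n)}{\sqrt n}
    \le\sqrt{\frac{2\delta}{\beta}},\qquad
    \limsup_{n\to\infty}\max_{x_1^n}\frac{\MM(x_1^n)}{\sqrt n}
    \le\sqrt{\frac{1}{\beta}}.
  \end{align}
\end{theorem}
\begin{proof}
  Assume (\ref{Assumption}). Inserting Theorems \ref{theoGain} and
  \ref{theoPrice} into (\ref{Pay}) gives $\beta G_Z(t')\le\rho(t)$ for
  $0<t<t'<1$ and finite $Z\subset Z(\rho)$. By continuity of $G_Z$,
  function $\rho/\beta$ satisfies the hypothesis of Theorem
  \ref{theoRelaxed}. So (\ref{Budget}) yields
  $\kappa^{-2}\ge\beta/(2\delta)$.

  Suppose next that $\MM(x_1^n)\ge L$ for an infinite set of $n$. Then
  (\ref{Assumption}) holds, and (\ref{HK}) gives
  $E_j>\HH\ge\ell_\KK\ge A_L$ for $j<L$. Theorem \ref{theoPrice} with
  $Z=\emptyset$ and arbitrarily small $t$ shows that
  $A_L\ge(\beta-o(1))L\log L$. Hence $\rho\ge\beta$ on $(0,1)$ by Theorem
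  \ref{theoGain}, and (\ref{Budget}) yields $\kappa^{-2}\ge\beta$.
\end{proof}

\section{Extremal strings}
\label{secStrings}

In this section, we turn profiles into strings. Fix a profile $z$ and a
number $\eta>0$. Fix also an integer $d\ge 1$ and a string $v$ that
begins and ends with $0$ and does not contain $1^d$. The choice $v=0$ and
$d=1$ suffices for (\ref{Main}), whereas the extra freedom will be used
in Section \ref{secErgodic}. Let $|w|$ denote the length of $w$. For a
large integer $L$ and $1\le i\le s$, we put
\begin{gather}
  W_i:=(v^i1^d)^{\lfloor z_iL/(i|v|+d)\rfloor}\,1,\qquad
  r_i:=\lceil(1+\eta)\beta i(z_i-z_{i+1})L\rceil,
  \\
  Y_L:=W_1^{r_1}\,1\,W_2^{r_2}\,1\cdots W_s^{r_s}\,1,
\end{gather}
where powers denote repetition. Then $|W_i|=z_iL+O(1)$ and
\begin{align}
  \label{YLength}
  |Y_L|=(1+\eta)\beta Q(z)L^2+O(L).
\end{align}
\begin{theorem}
  \label{theoConstruction}
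  For any $\eps>0$ and all sufficiently large $L$, every substring
  $x_1^n$ of $Y_LY_LY_L\cdots$ with $|Y_L|\le n\le 2|Y_L|$ satisfies
  $\KK(x_1^n)>(1-\eps)L$. If $s=1$, it also satisfies
  $\MM(x_1^n)>(1-\eps)L$.
\end{theorem}
\begin{proof}
  We may assume that $\eps<1$ and $s\eps<\eta(1-z_2)$. Call $W_i^{r_i}$
  segment $i$, and call the symbol after it a separator. String $1^{d+1}$
  occurs once per period in $W_iW_i\cdots$, and $1^{d+2}$ occurs only at
  the separators. Any substring of $W_iW_i\cdots$ longer than a suitable
  constant contains $1^dv^i1^d$, so it determines $i$. The first $|Y_L|$
  symbols of $x_1^n$ form a cyclic shift of $Y_L$, so they contain each
  segment, either whole or cut into two pieces.

  First, we bound $\ell_k$ from above for $k=2L$. String $x_1^n$ contains
  $O(1)$ separators. So there are $O(L)$ contexts containing $1^{d+2}$,
  each occurs $O(1)$ times, and together they contribute $O(L)$. Apart
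  from $O(1)$ exceptions, every occurrence of any other context lies,
  together with the next symbol, inside a single segment. Segment $i$ has
  at most $|W_i|$ distinct contexts. Each of them determines $i$ and, by
  periodicity, the next symbol within the segment. Each of them contains
  $1^{d+1}$, so it occurs $O(L)$ times in $x_1^n$. By (\ref{BUpper}), the
  exceptional occurrences add $O(\log n)$. Hence
  \begin{align}
    \label{Long}
    \ell_{2L}\le\beta\sum_{i=1}^s z_iL\log L+O(L).
  \end{align}

  Next, let $j=tL$ be an integer with $0\le t\le 1-\eps$. All estimates
  below are uniform in $j$. Sequence $W_iW_i\cdots$ has at least
  $\min\{j,|W_i|\}-d$ substrings of length $j$, distinguished by the
  position of the first $1^{d+1}$. Each occurs at least $r_i-O(1)$ times
  in $x_1^{n-1}$. If $j$ exceeds a constant, these substrings differ for
  different $i$, so
  \begin{align}
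    \label{ShortA}
    A_j\ge\beta\sum_{i=1}^s\min\{t,z_i\}L\log L-O(L).
  \end{align}
  For bounded $j$, this inequality is trivial.

  Let $q$ be the largest index with $z_q\ge t+\eps$. For $i\le q$, let
  $w^{(i)}$ consist of the $j$ symbols that precede the last symbol of
  $W_i$. In each copy of $W_i$, this context is followed by the final
  $1$. Its shifts to the left by multiples of $i|v|+d$ give $\Omega(L)$
  occurrences followed by $0$. Hence each $w$ among
  $w^{(1)},\ldots,w^{(q)}$ satisfies $N_{w,0}=\Omega(L^2)$ and
  $N_{w,1}\ge\sum_{i\le q:\,w^{(i)}=w}r_i-O(1)$. By (\ref{BLower}),
  \begin{align}
    \label{ShortB}
    \min\{B_j,E_j\}\ge\sum_{i=1}^q r_i\log L-O(L)
    \ge(1+\eta)\beta\Gamma(z_{q+1})L\log L-O(L),
  \end{align}
  where $\Gamma(u):=\sum_{i=1}^s(z_i-u)^+$.

  We have $\Gamma(z_{q+1})\ge 1-z_2$. Since $z_{q+1}<t+\eps$, we also
  have $\Gamma(z_{q+1})\ge\Gamma(t)-s\eps$. Thus
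  (\ref{Long})--(\ref{ShortB}) give
  \begin{align}
    \frac{\ell_j-\ell_{2L}}{\beta L\log L}
    \ge(1+\eta)\Gamma(z_{q+1})-\Gamma(t)-o(1)
    \ge\eta(1-z_2)-s\eps-o(1).
  \end{align}
  This is positive for large $L$, so no order $j\le(1-\eps)L$ is optimal.
  If $s=1$ then $E_j\ge(1+\eta)\beta L\log L-O(L)$ by (\ref{ShortB}),
  whereas $\HH\le\beta L\log L+O(L)$ by (\ref{HK}) and (\ref{Long}). So
  $E_j>\HH$ for all $j\le(1-\eps)L$.
\end{proof}

We can now conclude the proof of the main result.
\begin{theorem}
  \label{theoMain}
  For every $D\ge 2$ and $\alpha>0$, with $\beta=\alpha(D-1)$, we have
  \begin{align}
    \lim_{n\to\infty}\max_{x_1^n}\frac{\KK(x_1^n)}{\sqrt n}
    =\sqrt{\frac{2\delta}{\beta}},\qquad
    \lim_{n\to\infty}\max_{x_1^n}\frac{\MM(x_1^n)}{\sqrt n}
    =\sqrt{\frac{1}{\beta}}.
  \end{align}
\end{theorem}
\begin{proof}
  The upper bounds are Theorem \ref{theoUpper}. For the lower bounds,
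  given a large $n$, take the largest $L$ with $|Y_L|\le n$. By
  (\ref{YLength}), we have $n\le 2|Y_L|$ and
  $L^2/n\to[(1+\eta)\beta Q(z)]^{-1}$. We apply Theorem
  \ref{theoConstruction} with arbitrarily small $\eps$ and $\eta$. For
  $\KK$, we take $Q(z)$ close to $1/(2\delta)$ by Theorem
  \ref{theoGompertz}. For $\MM$, we take $s=1$, so that $Q(z)=1$.
\end{proof}

\section{Stationary ergodic measures}
\label{secErgodic}

The extremal strings depend on $n$, so one might expect a single ergodic
source to stay well below the bounds of Theorem \ref{theoMain}. We will
show that this need not be so, and then we will turn to positive entropy
rates.

Let $\cS$ be the compact metrizable space of stationary measures with the
weak topology. We say that a generic measure in a closed set
$\mathcal{T}\subset\cS$ has a property if the property holds on a dense
$G_\delta$ subset of $\mathcal{T}$. The periodic measure of a string $w$
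is the uniform measure on the shifts of $www\cdots$. It is ergodic. We use
two facts from \cite{Parthasarathy61}: periodic measures are dense in
$\cS$, and ergodic measures form a $G_\delta$ subset of $\cS$. The
following form of the category argument is routine.
\begin{theorem}
  \label{theoBaire}
  Let $\mathcal{T}\subset\cS$ be closed and nonempty, let $\xi_n$ be real
  functions of $X_1^n$, and let $\theta$ be a real number. Suppose that
  for each $\eps>0$, each nonempty relatively open subset of
  $\mathcal{T}$ contains an ergodic measure $P$ such that
  $P(\xi_n>\theta-\eps)>1-\eps$ for some $n>1/\eps$. Then a generic
  $P\in\mathcal{T}$ is ergodic and satisfies
  $\limsup_{n\to\infty}\xi_n\ge\theta$ almost surely.
\end{theorem}
\begin{proof}
  For each $m$, the measures $P\in\mathcal{T}$ with
  $P(\xi_n>\theta-2^{-m})>1-2^{-m}$ for some $n>2^m$ form an open dense
  subset of $\mathcal{T}$. The ergodic measures form a dense $G_\delta$
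  subset. By the Baire theorem, the intersection of all these sets is a
  dense $G_\delta$. For each measure in it, the Borel-Cantelli lemma
  gives the claim.
\end{proof}

Applying it to the strings $Y_L$, we find that the worst case is generic.
\begin{theorem}
  \label{theoGeneric}
  A generic $P\in\cS$ is ergodic, has $h^P=0$, and satisfies
  \begin{align}
    \limsup_{n\to\infty}\frac{\KK(X_1^n)}{\sqrt n}
    =\sqrt{\frac{2\delta}{\beta}},\quad
    \limsup_{n\to\infty}\frac{\MM(X_1^n)}{\sqrt n}
    =\sqrt{\frac{1}{\beta}}\quad\text{almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  A nonempty open set $\cU\subset\cS$ contains the periodic measure of
  some string $w$. In the construction of $Y_L$, take $v:=(0w^N0)^N$ and
  $d:=N|w|+1$. For large $L$, disjoint copies of $w^N$ cover all but a
  fraction $O(1/N)$ of $Y_L$. Hence we can fix $N$ so that the periodic
  measure of $Y_L$ lies in $\cU$ for all large $L$. Under this measure,
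  $X_1^n$ with $n=|Y_L|$ is a cyclic shift of $Y_L$, so Theorem
  \ref{theoConstruction} applies with probability one. We choose $z$,
  $\eta$, and $\eps$ as in the proof of Theorem \ref{theoMain}, and we
  apply Theorem \ref{theoBaire} once for each estimator. This gives the
  lower bounds. The upper bounds follow from Theorem \ref{theoUpper}, and
  $h^P=0$ follows from (\ref{SourceBound}).
\end{proof}

For a positive entropy rate, long contexts are mostly new, which makes
their learning cost nearly maximal. To show this, we use the theorem of
Ornstein and Weiss \cite{OrnsteinWeiss93}, in the form given in
\cite[Section II.5]{Shields96}. It states that for a stationary ergodic
measure over a finite alphabet, the recurrence time
$R_k:=\min\{i\ge 1:X_{i+1}^{i+k}=X_1^k\}$ satisfies
$k^{-1}\log R_k\to h^P$ almost surely.
\begin{theorem}
  \label{theoKEntropy}
  For a stationary ergodic measure $P$ with $0<h^P<\log D$, we have
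  \begin{align}
    \limsup_{n\to\infty}\frac{\KK(X_1^n)}{\log n}\le\frac{1}{h^P}
    \text{ almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  Fix $0<h'<h^P$ and put $k_n:=\lceil(\log n)/h'\rceil$. Let $F_m$ be the
  event that $R_k>2^{kh'}$ for all $k\ge m$. Then $P(F_m)\to 1$. Once
  $k_n\ge m$, the cuts $i<n$ with $X_{i+1}^\infty\in F_m$ lie in
  different classes of $\cP_{0,k_n}$. By the ergodic theorem, this
  partition therefore has $(1-o(1))n$ classes almost surely. Hence by
  (\ref{APartition}),
  \begin{align}
    \min_{k_n\le k<n}\ell_k\ge A_{k_n}\ge(1-o(1))n\log D.
  \end{align}
  On the other hand, $\ell_\KK\le\HH=(h^P+o(1))n$ almost surely by
  universality. Since $h^P<\log D$, we have $\KK(X_1^n)<k_n$ for all
  large $n$.
\end{proof}

Finally, we show that neither this bound nor (\ref{SourceBound}) can be
improved for PPM. The set $\cS_h:=\{P\in\cS:h^P\ge h\}$ is closed, since
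the entropy rate is upper semicontinuous.
\begin{theorem}
  \label{theoSharp}
  Let $0<h<\log D$. A generic $P\in\cS_h$ is ergodic, has $h^P=h$, and
  satisfies
  \begin{align}
    \limsup_{n\to\infty}\frac{\MM(X_1^n)}{\log n}
    =\limsup_{n\to\infty}\frac{\KK(X_1^n)}{\log n}
    =\frac{1}{h}\text{ almost surely}.
  \end{align}
\end{theorem}
\begin{proof}
  It suffices to verify the hypothesis of Theorem \ref{theoBaire} for
  $\xi_n=\MM(X_1^n)/\log n$ and $\theta=1/h$. Indeed, (\ref{SourceBound})
  then forces $h^P=h$, and the rest follows from $\MM\le\KK$ and Theorem
  \ref{theoKEntropy}.

  Let an open set $\cU\subset\cS$ contain a measure from $\cS_h$. Mix
  this measure with a small multiple of the uniform measure and take a
  Markov approximation of a high order. This gives an ergodic measure
  $P'\in\cU$ with $h^{P'}>h$. By the ergodic theorem and the
  Shannon-McMillan-Breiman theorem, for all large $m$ there are
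  $q:=\lfloor 2^{hm}\rfloor+1$ distinct strings of length $m$ whose
  frequencies of blocks of a prescribed length are within a prescribed
  distance of their $P'$-probabilities. We call them codewords, and we
  choose them so that every stationary measure carried by shifts of their
  concatenations lies in $\cU$. Put $h':=m^{-1}\log q$, so that
  $h<h'\le h+1/m$. Fix an integer $\tau\ge 2$ with $(1-1/\tau)h'\ge h$.

  For a large $N\equiv 1\pmod\tau$, define random codewords $C_i$, where
  $i\in\mathbb{Z}$. For $i$ not divisible by $\tau$, let them be
  independent and uniform. For $i$ divisible by $\tau$, put
  $C_i:=C_{i-N}$. Then any $N$ consecutive codewords are independent and
  uniform. Concatenate all $C_i$ and shift the result by an independent
  offset, uniform on $\{0,\ldots,\tau m-1\}$. The successive groups of
  $\tau$ codewords form a stationary and finitely dependent sequence, so
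  the resulting measure $P$ is stationary and ergodic. Its entropy rate
  is $(1-1/\tau)h'$. Thus $P\in\cU\cap\cS_h$.

  Fix $\eta\in(0,1)$, let $N\to\infty$ with $m$ and $\tau$ fixed, and put
  \begin{align}
    l:=Nm,\quad j:=\lfloor(1-\eta)l\rfloor,\quad
    k:=\lceil(1+\eta)l\rceil,\quad n:=\lceil 2^{kh'}\rceil.
  \end{align}
  A substring of length $k$ meets $k/m+O(1)$ codewords, and
  $\eta N/\tau-O(1)$ of them are copies of others that it meets. Hence
  $\#V_k=O(2^{kh''})$, where $h'':=h'-h'\eta/[(1+\eta)\tau]<h'$. By
  (\ref{HK}), (\ref{Redundancy}), Theorem \ref{theoBlock}, and
  (\ref{Jdef}), with probability one,
  \begin{align}
    \label{HSmall}
    \HH\le E_k+o(n)\le J_k/k+o(n)\le(h''+o(1))n.
  \end{align}

  Similarly $\#V_j=O(2^{jh'})$, so $\hat H_j\le jh'+O(1)$. Given the
  offset, each string of length $l$ has probability at most $q^{-(N-1)}$
  at each position, and substrings of length $l$ that start more than
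  $3l$ apart are independent. Therefore
  \begin{align}
    \mathbf{E}\sum_{w\in V_l}\left(\frac{N_w}{n-l}\right)^2
    =O\left(\frac{l}{n}+q^{-N}\right)=O(2^{-lh'}).
  \end{align}
  Entropy $\hat H_l$ is at least minus the logarithm of this random sum.
  So by the Markov inequality, $\hat H_l\ge lh'-\log N$ with probability
  tending to one. On this event, Theorem \ref{theoBlock} and (\ref{Jdef})
  give
  \begin{align}
    E_j\ge\frac{J_l-J_j}{l-j}-\log(en)\ge(h'-o(1))n.
  \end{align}
  By (\ref{HSmall}) we then have $E_j>\HH$, and hence $\MM(X_1^n)>j$.
  Ratio $j/\log n$ tends to $(1-\eta)/[(1+\eta)h']$, which is arbitrarily
  close to $1/h$ for small $\eta$ and large $m$.
\end{proof}

Let us close by returning to the comparison of the two estimators. In
\cite{Debowski18}, the power-law exponent of the block mutual information
is bounded by that of the expected sum of $\KK$ and the respective
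vocabulary size. The lack of control over the first summand was one
reason for replacing $\KK$ with $\MM$ in \cite{Debowski20}. By Theorem
\ref{theoMain}, this summand contributes an exponent of at most $1/2$ for
every process. The same theorem shows that the replacement lowers the
worst case over strings only by the factor $\sqrt{2\delta}$. For ergodic
sources of a given entropy rate $0<h<\log D$, Theorems \ref{theoKEntropy}
and \ref{theoSharp} show that the two worst cases agree to first order.
These facts do not affect the other advantage of the universal Markov
order, namely its consistency for all stationary ergodic measures.

\end{document}
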